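# Non-dominant schedule generation schemes for the job-shop problem with symmetric setup times: tight worst-case bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Artigues, Lopez and Ayache showed that four of their schedule generation schemes (SGSs) for the job-shop problem with sequence-dependent setup times can miss every optimal schedule. We determine by how much, when durations are positive and setup times are symmetric and satisfy the triangle inequality. For $n$ jobs and any fixed number $m$ of machines, the best schedule obtainable with the type 1 non-delay (earliest start) SGS has worst-case makespan ratio

$$\Theta\!\left(\frac{n\,\log^{(m)} n}{\log^{(m-1)} n}\right),$$

where $\log^{(j)}$ is the $j$-fold iterated logarithm. For one machine this is the classical $\Theta(\log n)$ ratio of the nearest neighbour rule. For two machines it is already $\Theta(n\log\log n/\log n)$. With $f$ setup types per machine and any number of jobs, the ratio is $\Theta(f^{m-1}\log f)$. Both lower bounds hold for unit durations and Euclidean setup times in the plane. For each of the other three SGSs, the best obtainable schedule has worst-case ratio $\Theta(m)$, independently of $n\ge2$.

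## Introduction

A schedule generation scheme (SGS) builds a schedule one operation at a time. At each step it offers a set of eligible operations, from which a priority rule picks one. The SGS is dominant if some sequence of choices is optimal. Non-dominant SGSs are attractive because they explore fewer schedules, and one may hope to compensate by a better rule or by more passes. Such improvements stop at the best schedule the SGS can reach. We call the ratio of its makespan to the optimum the *loss* of the SGS.

Artigues, Lopez and Ayache (2005) define six SGSs for the job-shop problem with sequence-dependent setup times (SDST-JSP). They prove that the semi-active and serial SGSs are dominant. They also show that two extensions of the algorithm of Giffler and Thompson (1960) and two non-delay SGSs are not, but they do not bound the loss. Their experiments favour choosing the operation that can start first. This policy is both their MINSTART rule and their type 1 non-delay SGS, which they recommend for single-pass heuristics. González et al. (2006) give a further experimental comparison of Giffler-Thompson extensions.

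The closest quantitative results that we know concern one machine, where the earliest start policy is the nearest neighbour rule for the travelling salesman problem. Rosenkrantz, Stearns and Lewis (1977) prove that its worst-case ratio in symmetric metrics is $\Theta(\log n)$. Hurkens and Woeginger (2004) and Hougardy and Wilde (2014) attain this order in the Euclidean plane. In a different model, Kumar and Seidman (1990) show that local scheduling policies can be unstable when material flows between machines in a cycle. Our examples also use cyclic routes.

We show that the logarithmic guarantee fails with a second machine, and we find the exact order of the loss for every fixed $m$. For $m=1,2,3,\dots$ it is

$$\log n,\qquad \frac{n\log\log n}{\log n},\qquad \frac{n\log\log\log n}{\log\log n},\qquad\dots$$

The upper and lower bounds have the same explanation. Logarithmically many newly released operations suffice to draw a machine far away from a dense group of waiting operations, and that many are necessary. Each additional operation per job allows this mechanism to be nested once more. The other three non-dominant SGSs leave enough choice to avoid it.

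Section 1 fixes the model. Section 2 recalls the SGSs and proves the bounds. Section 3 applies them to priority rule based heuristics, and Section 4 lists some open questions.

## 1. The job-shop problem with symmetric setup times

There are $n$ jobs and $m$ machines. A job is a sequence of $m$ operations, one on each machine. The *rank* of an operation is its position in its job. Operation $o$ has duration $p_o>0$, start time $t_o$ and completion time $c_o=t_o+p_o$. Its *release time* $r_o$ is the completion time of its job predecessor, or $0$ if it has none. Every machine begins with a dummy operation $0$, with $c_0=0$.

For operations $a,b$ of one machine there is a real setup time $s_{a,b}\ge0$, with $s_{a,a}=0$. There is also an initial setup time $s_{0,b}\ge0$. A schedule is feasible if $t_o\ge\max(r_o,s_{0,o})$ for all $o$, and if distinct operations $a,b$ of one machine satisfy

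$$t_b\ge c_a+s_{a,b}\quad\text{or}\quad t_a\ge c_b+s_{b,a}.$$

Thus a setup may be performed before the operation is released. The makespan is $C_{\max}=\max_o c_o$, and its minimum is $C^*$. We always assume the triangle inequality $s_{a,c}\le s_{a,b}+s_{b,c}$, where $a=0$ is allowed.

An instance is *symmetric* if $s_{a,b}=s_{b,a}$ for all non-dummy operations of a machine. It is *planar* if its operations can be placed at points of the plane so that setup times are Euclidean distances. It is *linear* if these points lie on a line. In a symmetric instance, two operations of a machine have the same *setup type* if the setup time between them is zero. We write $f$ for an upper bound on the number of types on each machine.

Logarithms written $\log$ are to base 2. Put $\log^{(0)}x=x$ and $\log^{(d)}x=\log(\log^{(d-1)}x)$. For large $x$ define

$$\varphi_d(x)=\frac{x\log^{(d)}x}{\log^{(d-1)}x},\qquad \psi_d(x)=\frac{x}{\log^{(d-1)}x}.$$

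Then $\varphi_1(x)=\log x$ and $\psi_1(x)=1$. For $d\ge 2$,

$$\varphi_d(x)=\frac{x}{\log x}\,\varphi_{d-1}(\log x),\qquad \psi_d(x)=\frac{x}{\log x}\,\psi_{d-1}(\log x).\tag{1}$$

In asymptotic statements about $n$ or $f$, the number $m$ is fixed and constants may depend on it.

## 2. The loss of the non-dominant SGSs

### 2.1. Definitions

We use the SGSs of Artigues, Lopez and Ayache (2005). An unscheduled operation is *available* if all earlier operations of its job are scheduled. If $\lambda$ is the last operation in the current sequence of its machine, its earliest appending start time is

$$\mathrm{ESA}_o=\max(r_o,\ c_\lambda+s_{\lambda,o}).$$

An *appending* SGS starts the selected operation at this time. An *insertion* SGS starts it as early as possible in the first gap of its machine in which it fits, and appends it if there is no such gap. Scheduled operations are never moved.

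In SemiActiveSGS (appending) and SerialSGS (insertion), all available operations are eligible. Each of the other four SGSs finds an available operation $\tilde o$ of smallest key. An available operation $o$ is eligible if it uses the machine of $\tilde o$ and satisfies the condition below.

| SGS | Mode | Key of $o$ | Condition on $o$ |
|---|---|---|---|
| Non-delay type 1 (ND1) | appending | $\mathrm{ESA}_o$ | same key as $\tilde o$ |
| Non-delay type 2 (ND2) | insertion | $\mathrm{ESA}_o-s_{\lambda,o}$ | same key as $\tilde o$ |
| Extended Giffler-Thompson 1 (EGT1) | insertion | $\mathrm{ESA}_o+p_o$ | $\mathrm{ESA}_{\tilde o}+p_{\tilde o}+s_{\tilde o,o}>\mathrm{ESA}_o$ |
| Extended Giffler-Thompson 2 (EGT2) | insertion | $\mathrm{ESA}_o+p_o$ | $\mathrm{ESA}_{a}+p_{a}+s_{a,o}>\mathrm{ESA}_o$ for all available $a$ on that machine |

All our results hold however ties are broken in the choice of $\tilde o$.

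*Definition 1*

The *loss* of an SGS on an instance is the smallest value of $C_{\max}/C^*$ over all sequences of eligible choices.

Every such sequence is produced by some priority vector: number the operations in the order in which they are chosen. The loss is therefore the ratio achieved by the best priority vector for the instance.

*Example 1*

Without symmetry, the loss is unbounded even for $n=m=2$. To see this, we enlarge one setup time in the first example of Artigues, Lopez and Ayache. Job 1 has an operation $a$ of duration 2 on machine 1, followed by one of duration 1 on machine 2. Job 2 has an operation of duration 5 on machine 2, followed by an operation $b$ of duration 2 on machine 1. The non-zero setup times are $s_{0,a}=1$, $s_{0,b}=2$, $s_{b,a}=3$ and $s_{a,b}=Z\ge10$.

All four SGSs must process $a$ during $[1,3]$, so $C_{\max}\ge Z+5$. Processing $b$ first gives makespan 13. From now on, all instances are symmetric.

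### 2.2. Lower bounds for the type 1 non-delay SGS

*Reduction to a single server*

A *system of depth $d$* is a finite family of chains. A chain is a sequence of $d$ requests, each located at a point of the plane. A route starts at the origin and serves all requests, respecting the order of each chain. Let $\Lambda$ be the length of a shortest route. We only consider systems with $\Lambda>0$.

A request is *open* if it is the first unserved request of its chain. The *greedy server* works in rounds. In each round it goes to the nearest point holding an open request, possibly its current point. It then serves all requests that were open there at the beginning of the round. The system is *rigid* if, in every round:

- (R1) the nearest point is unique;
- (R2) if several requests are served, none of them has its successor at the same point.

For a rigid system, let $G$ be the distance travelled by the greedy server. We call $G/\Lambda$ the *ratio* of the system. Scaling changes neither rigidity nor the ratio.

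*Lemma 1*

From a rigid system of depth $m$ with $\nu$ chains and at most $f$ distinct points, one obtains a planar instance with $m$ machines, $m\nu$ jobs, unit durations and at most $f$ setup types per machine, on which ND1 has loss at least $G/(2\Lambda)$. If the system lies on the $x$-axis, the instance is linear.

*Proof*

Scale the system so that $\Lambda=m\nu$. Number the machines modulo $m$. For each chain and each residue $k$, create a job whose $j$-th operation uses machine $k+j$ and is located at the $j$-th request of the chain. Place the dummy operations at the origin. Every machine then has exactly one copy of every request.

If all machines follow the same shortest route without waiting, the copies of each request are processed simultaneously. The job precedences hold, so $C^*\le\Lambda+m\nu=2\Lambda$.

We show by induction that every run of ND1 follows the rounds of the greedy server. Suppose that the scheduled operations are exactly the copies of the requests served in the rounds so far. Suppose also that all machines are at the server's point and become free at the same time $\tau$. The available operations are then the copies of the open requests, and all are released by $\tau$.

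Let the next round serve $q$ requests at a point $z$, at distance $\delta$. Call their $mq$ copies *current*. As long as only current operations are selected, each machine starts them at times $\tau+\delta,\tau+\delta+1,\dots$

Consider such a step at which some current operation remains. Let $i<q$ be the least number of current operations scheduled on a machine. Some current operation has ESA equal to $\tau+\delta+i$. Let $x$ be an available operation that is not current.

- Suppose $i=0$. If $x$ was available at the beginning of the round, then $\mathrm{ESA}_x>\tau+\delta$, by (R1) or because its machine has already received a current operation. Otherwise $x$ is the successor of a current operation, and $\mathrm{ESA}_x\ge\tau+\delta+1$.
- Suppose $i\ge1$, so that $q>1$. Every machine is at $z$ and is busy until at least $\tau+\delta+i$. By (R2), $x$ is not located at $z$. Hence $\mathrm{ESA}_x>\tau+\delta+i$.

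In both cases ND1 must select a current operation. After $mq$ steps, all machines are at $z$ and become free at $\tau+\delta+q$. This completes the induction, and every run has makespan $G+m\nu\ge G$. □

*Increasing the depth*

A system is *anchored* if the first requests of all its chains lie in the half-plane $x\ge0$, and at least one of them is at the origin. The next lemma makes the greedy server traverse $K$ copies of a system separately, although a good route serves them together.

*Lemma 2*

Let $S$ be a rigid anchored system of depth $d$ with $\nu$ chains, $f$ distinct points and ratio $\rho$. For every integer $K\ge1$ there is a rigid anchored system $S'$ of depth $d+1$ with at most $K(\nu+\log K+3)$ chains, at most $f+4K$ distinct points, and ratio at least $K\rho/7$. If $S$ lies on the $x$-axis, so does $S'$.

*Proof*

Scale $S$ so that $\Lambda(S)=K$. Its points are then within distance $K$ of the origin and of each other. We identify points of the $x$-axis with real numbers.

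For $i=1,\dots,K$, define the *stock point* $z_i=-2K-2i$. Its *lures* are the negative numbers among

$$z_i+1,\quad z_i+2,\quad z_i+4,\quad z_i+8,\quad\dots$$

Since $|z_i|\le4K$, it has at most $\log K+3$ lures. The system $S'$ consists of $K$ groups of chains. Group $i$ contains:

- a copy of each chain of $S$, preceded by a request at $z_i$;
- for each lure of $z_i$, a chain made of one request at $z_i$ and then $d$ requests at that lure.

The bound on the number of chains follows. All new points are integers in $[-4K,-1]$, which gives the bound on the number of points. For the moment, let routes start at $z_1$.

We claim that the greedy server completes the groups in order. Suppose that it is at $z_i$, with the earlier groups finished and the others untouched. One round serves all first requests of group $i$, and none of their successors is at $z_i$. The open requests are now those at the later stock points, one at each lure of $z_i$, and the first requests of the $i$-th copy of $S$.

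The first lure is at distance 1, and all other open requests are at distance at least 2. So the server goes to the first lure. At each lure that it reaches, it serves the $d$ requests in $d$ rounds of one request each.

From the lure $z_i+2^l$, the next lure is at distance $2^l$. If there is no next lure, the origin is at distance at most $2^l$. All remaining stock points are at distance at least $2^l+2$. Since $S$ is anchored, the origin is strictly closer than any other point holding a first request of $S$. Thus the server visits the lures in order and then reaches the origin, without any tie.

From then until the copy of $S$ is finished, this copy has an open request within distance $K$ of the server. The stock points are at distance at least $K+2$. The server therefore reproduces its rounds on $S$. It ends at abscissa at least $-K$, and if $i<K$ the unique nearest point with an open request is $z_{i+1}$.

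This proves the claim. It also shows that $S'$ is rigid and that $G(S')\ge K\,G(S)$.

Another route goes from $z_1$ to $z_K$, serving all first requests. It then goes to the origin, serving all lures on the way. Finally it follows a shortest route of $S$, serving the $K$ copies together. Hence

$$\Lambda(S')\le2K+4K+K=7\Lambda(S),$$

which gives the ratio. The isometry $(x,y)\mapsto(z_1-x,y)$ moves the starting point to the origin and makes $S'$ anchored. □

*Depth one*

We need a bad instance for the ordinary nearest neighbour rule that is anchored and has no ties. The following is an adaptation of the two-row recursion of Hougardy and Wilde (2014), with spacings that remove the ties.

*Lemma 3*

For every integer $q\ge1$ there is a rigid anchored system of depth 1 with at most $24\cdot2^q$ chains and ratio at least $q/6$.

*Proof*

For $q\ge0$ put

$$w_q=12\cdot2^q-2q-12,\qquad v_q=w_q+2q+10,\qquad e_q=w_q/2-q.$$

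Then $w_0=e_0=0$, $w_{q+1}=v_q+w_q$ and $e_{q+1}=w_q+4$.

We define sets $P_q\subseteq\{0,\dots,w_q\}\times\{0,2\}$, with one request at each point. Let $P_0=\{(0,0),(0,2)\}$. The set $P_{q+1}$ consists of:

- $P_q$ and its translate $P_q+(v_q,0)$;
- the integer points $(x,0)$ with $w_q+3\le x<v_q$;
- the two points $(w_q+4,2)$ and $(w_q+8,2)$.

We prove the following claim by induction. Suppose that the server is at $(0,0)$ and the unserved points are $P_q\cup X$. Suppose that each point of $X$ either has abscissa at least $w_q+3$, or has the form $(x,2)$ with $x\le-2q-2$. Then the server first serves exactly $P_q$, without ties, and ends at $(e_q,2)$.

This is immediate for $q=0$. Assume it for $q$, and consider $P_{q+1}$ with a corresponding set $X$. By induction, the server serves the left copy of $P_q$ and reaches $(e_q,2)$. Put

$$D=w_q+3-e_q=e_q+2q+3\ge3.$$

The point $(w_q+3,0)$ is at distance $\sqrt{D^2+4}<D+1$. Every other unserved point is at horizontal distance at least $D+1$. So the server goes to $(w_q+3,0)$. It continues by unit steps to $(v_q,0)$, since every alternative is at distance at least 2.

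Because $w_q+8=v_q-2q-2$, the induction hypothesis applies to the right copy. The server serves it and reaches $(v_q+e_q,2)$. From there, $(w_q+8,2)$ is at distance $D-1$. The other unserved points on the left are farther away, and those on the right are at distance at least $D$. So the server goes to $(w_q+8,2)$. Finally it goes to $(w_q+4,2)=(e_{q+1},2)$, at distance 4, every alternative being at distance at least 5. This proves the claim.

Let $G_q$ be the distance travelled on $P_q$. The moves just described give

$$G_{q+1}\ge2G_q+(v_q-e_q)+(D+3)=2G_q+w_q+4q+16\ge2G_q+12\cdot2^q.$$

Hence $G_q\ge6q2^q$. On the other hand, $|P_q|\le2(w_q+1)\le24\cdot2^q$, and visiting the columns in zigzag order takes length at most $3w_q+2\le36\cdot2^q$. □

*Theorem 1*

Fix $m\ge1$. There are instances with $m$ machines and unit durations on which the loss of ND1 is:

(a) $\Omega(\varphi_m(n))$ in the planar case and $\Omega(\psi_m(n))$ in the linear case, with at most $n$ jobs;

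(b) $\Omega(f^{m-1}\log f)$ in the planar case and $\Omega(f^{m-1})$ in the linear case, with at most $f$ setup types per machine and no restriction on the number of jobs.

*Proof*

(a) Let $\rho_d(x)$ be the supremum of the ratios of rigid anchored systems of depth $d$ with at most $x$ chains. Lemma 3 gives $\rho_1(x)=\Omega(\log x)$.

For large $x$, apply Lemma 2 with $K=\lfloor x/(3\log x)\rfloor$ to a system with at most $\log x$ chains. The result has at most $K(2\log x+3)\le x$ chains. Therefore

$$\rho_d(x)\ge\frac17\left\lfloor\frac{x}{3\log x}\right\rfloor\rho_{d-1}(\log x).\tag{2}$$

By (1) and induction, $\rho_m(x)=\Omega(\varphi_m(x))$. Take $x=n/m$ and apply Lemma 1, noting that $\varphi_m(n/m)=\Theta(\varphi_m(n))$.

(b) Lemma 3 gives a system with at most $f/2$ points and ratio $\Omega(\log f)$. Apply Lemma 2 successively $m-1$ times with $K=\lfloor f/(8m)\rfloor$. The result has at most $f$ points and ratio $\Omega(f^{m-1}\log f)$. Then apply Lemma 1.

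For the linear case of both parts, replace Lemma 3 by the system of two single requests at $(0,0)$ and $(1,0)$, whose ratio is 1. □

### 2.3. Matching upper bounds

In this section and in the proof of Theorem 3, time is scaled so that $C^*=1$, and $t^*$ denotes an optimal schedule. Feasibility of $t^*$ and symmetry give three facts about each machine.

- (F1) Its durations sum to at most 1.
- (F2) $s_{a,b}+p_b\le1$ for all its operations $a,b$, including $a=0$.
- (F3) For every integer $B\ge1$, its operations can be split into at most $B$ classes such that setup times within a class are at most $1/B$.

For (F3), observe that $s_{a,b}\le|t^*_a-t^*_b|$, and cut $[0,1]$ into $B$ equal parts.

Fix any schedule $t$ generated by ND1. The *gap* between consecutive operations $a,b$ of a machine is $t_b-c_a$.

*Lemma 4*

Let $b$ immediately follow $a$ on a machine, where $a=0$ is allowed. Let $x$ be $b$ or a later operation of that machine. Then

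$$t_b\le\max(r_x,\ c_a+s_{a,x}).$$

*Proof*

ND1 schedules operations in non-decreasing order of start times. Indeed, after $o$ is scheduled, every ESA that is new or has changed is at least $c_o$.

Consider the step that schedules $b$. If $x$ is available, then $t_b\le\mathrm{ESA}_x$, which is the assertion. Otherwise the predecessor of $x$ is not yet scheduled, and so $r_x\ge t_b$. □

The next lemma treats a period in which new releases play no role. Its logarithmic bound is a version of the nearest neighbour bound of Rosenkrantz, Stearns and Lewis (1977).

*Lemma 5*

Let $0\le u<v$ and $\nu\ge1$, and let $x$ be an operation with $r_x\le u$ and $c_x\ge v$. Suppose that at most $\nu$ operations of its machine complete in $(u,v)$, and that all of them are released by $u$. Then

$$v-u\le4+\ln\min(\nu,f).$$

If the instance is linear, then $v-u\le6$.

*Proof*

Let $b_1,\dots,b_h$ be these operations, in order. Let $b_{h+1}$ be the first operation of the machine that completes at or after $v$. It is $x$ or precedes $x$. Lemma 4 and (F2) give $t_{b_1}\le u+1$. Write $g_i$ for the gap after $b_i$. By (F1),

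$$v-u\le2+\sum_{i=1}^h g_i.$$

Lemma 4 also gives $g_i\le s_{b_i,x}\le1$, and

$$g_i\le s_{b_i,b_j}\qquad(i<j\le h).\tag{3}$$

Take the classes of (F3). By (3), $g_i>1/B$ is possible only if $b_i$ is the last member of its class among $b_1,\dots,b_h$. So the $(B+1)$-th largest gap is at most $1/B$. In the same way, at most $f$ gaps are non-zero. Summing the harmonic series gives $\sum g_i\le2+\ln\min(\nu,f)$.

Now let the instance be linear. Feasibility and (3) show that $b_1,\dots,b_h$ is a nearest neighbour path with step lengths $g_1,\dots,g_{h-1}$. It lies in a segment of length at most 1. Ignore steps of length zero. At any moment, the visited points span a segment that contains no unvisited point, and the path is at one of its ends.

Call a step a *reversal* if its direction is opposite to that of the preceding step. Any other step enlarges the visited segment by its own length, so these other steps total at most 1.

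Suppose that a reversal of length $\ell$ goes left from $z$. All unvisited points on the right are then at $z+\ell$ or beyond, so the next reversal has length at least $2\ell$. The same holds with the directions exchanged. The reversals therefore total at most 2. With $g_h\le1$, this gives $\sum g_i\le4$. □

The following lemma shows that the lures of Lemma 2 cannot be made essentially fewer.

*Lemma 6*

Let $a,x$ be non-dummy operations of one machine with $r_x\le c_a$ and $c_x\ge c_a+3$. If $h$ operations of that machine complete in $[c_a,c_a+2]$, then $2^h s_{a,x}>1$.

*Proof*

Let $b_0=a,b_1,b_2,\dots$ be the sequence of the machine from $a$ onwards. Then $b_h$ is the first operation completing after $c_a+2$, and it is $x$ or precedes $x$.

Let $\Sigma_i$ be the sum of the gaps between $b_0$ and $b_i$. The triangle inequality and symmetry give $s_{b_i,a}\le\Sigma_i$. For $i<h$, Lemma 4 then gives

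$$\Sigma_{i+1}-\Sigma_i\le s_{b_i,x}\le\Sigma_i+s_{a,x}.$$

Hence $\Sigma_h\le(2^h-1)s_{a,x}$. By (F1), $2<c_{b_h}-c_a\le\Sigma_h+1$, and the result follows. □

*Definition 2*

For $1\le d\le m$, a *$d$-interval* is an open subinterval of $(0,C_{\max})$ in which only operations of rank greater than $m-d$ complete. For real $\nu\ge1$, let $F_d(\nu)$ be the supremum of the lengths of the $d$-intervals in which at most $\nu$ operations complete, counting all machines.

*Lemma 7*

Let $2\le d\le m$ and $\nu\ge2$, and let $I$ be a $d$-interval with at most $\nu$ completions. Then $I$ is covered by $W$ closed intervals of length 3 together with at most $W+1$ disjoint $(d-1)$-intervals contained in $I$, where

$$W\le\min\left(mf,\ \frac{8m\nu}{\log\nu}\right).$$

*Proof*

Write $I=(u,v)$. Call an operation *leading* if it has rank $m-d+1$ and completes in $I$. Its predecessor, if any, completes before $v$ but not in $I$. So every leading operation is released by $u$.

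Let $a_1$ be the first leading operation to complete. Let $a_{i+1}$ be the first to complete at or after $c_{a_i}+3$. Continue as long as possible, obtaining $a_1,\dots,a_W$, with $W=0$ if there is no leading operation. The intervals $[c_{a_i},c_{a_i}+3]$ contain all leading completions. The rest of $I$ consists of at most $W+1$ intervals, each a $(d-1)$-interval.

Lemma 6 applies to any two of the $a_i$ on the same machine. Their setup time is therefore positive, so their types differ. Hence $W\le mf$.

If $W<4m\sqrt\nu$, the other bound follows from $\log\nu\le2\sqrt\nu$. Otherwise put $B=\lfloor W/(2m)\rfloor\ge\sqrt\nu$, and apply (F3) on every machine. At least $W-mB\ge W/2$ of the $a_i$ are followed by a later $a_j$ in the same class. For each of them, Lemma 6 gives more than $\log B$ completions in $[c_{a_i},c_{a_i}+2]$. These intervals are disjoint, and each lies in $I$ because the corresponding $a_j$ completes in $I$. Thus

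$$\nu\ge\frac W2\log B\ge\frac W4\log\nu,$$

which gives the bound. □

*Theorem 2*

Fix $m\ge1$. On a symmetric instance with $m$ machines, at most $n$ jobs and at most $f$ setup types per machine, every schedule generated by ND1 satisfies

$$C_{\max}/C^*=O(\varphi_m(n))\qquad\text{and}\qquad C_{\max}/C^*=O(f^{m-1}\log f).$$

On linear instances the bounds are $O(\psi_m(n))$ and $O(f^{m-1})$. All four bounds of Theorem 1 are therefore tight.

*Proof*

Let $(u,v)$ be a 1-interval. An operation of rank less than $m$ that completes before $v$ completes by $u$. So all operations completing in $(u,v)$ are released by $u$. Take a job that ends at $C_{\max}$, and let $x$ be its first operation with $c_x\ge v$. For the same reason, $r_x\le u$. Lemma 5 gives

$$F_1(\nu)\le4+\ln\min(\nu,f),\qquad\text{and }F_1(\nu)\le6\text{ in the linear case}.\tag{4}$$

Now let $d\ge2$ and $\nu\ge2$, and put $L=\log\nu$. Decompose a $d$-interval with at most $\nu$ completions as in Lemma 7. Cut each resulting $(d-1)$-interval at every $(\lfloor L\rfloor+1)$-th completion in it, ordering simultaneous completions arbitrarily. This uses at most $\nu/L$ cuts in total, and each open piece has at most $L$ completions. The length of the $d$-interval is thus at most $3W+(W+1+\nu/L)F_{d-1}(L)$. Consequently

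$$F_d(\nu)\le10m\,\frac{\nu}{\log\nu}\,\bigl(3+F_{d-1}(\log\nu)\bigr).\tag{5}$$

Up to constants, this is the reverse of (2). By (1), (4) and induction, $F_m(\nu)=O(\varphi_m(\nu))$, and $F_m(\nu)=O(\psi_m(\nu))$ in the linear case. The constants depend only on $m$. Since $(0,C_{\max})$ is an $m$-interval, $C_{\max}\le F_m(mn)$. The bounds in $n$ follow.

The other bound of Lemma 7 gives

$$F_d(\nu)\le3mf+(mf+1)F_{d-1}(\nu).$$

Together with (4), this gives the bounds in $f$. □

### 2.4. The Giffler-Thompson and type 2 non-delay SGSs

*Theorem 3*

On every symmetric instance, the loss of EGT1 and of EGT2 is at most $2m$, and the loss of ND2 is at most $4m$. For every $m$ there is a linear instance with two jobs and unit durations on which all three have loss at least $(m-1)/8$.

*Proof*

For the upper bounds, we use $t^*$ to guide the choices. *Phase $j$* consists of the steps at which the least rank of an unscheduled operation is $j$. During this phase, call the unscheduled operations of rank $j$ *pending*. Let $M$ be the largest completion time at the beginning of the phase.

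Pending operations are available and released by $M$. By (F2), their ESA is initially at most $M+1$. Inserting an operation before a scheduled one changes neither their ESA nor the largest completion time. We therefore only need to check the effect of a choice when it is appended. At each step, let $k$ be the machine of $\tilde o$.

*EGT1 and EGT2.* An operation eligible in EGT2 is eligible in EGT1, so it suffices to treat EGT2. We maintain

$$\mathrm{ESA}_x\le M+1+t^*_x\qquad\text{for all pending }x.\tag{6}$$

Let $y$ be the pending operation of machine $k$ that comes first in $t^*$. If $k$ has no pending operation, let $y=\tilde o$. In both cases $\mathrm{ESA}_y+p_y\le M+2$. In the first case this follows from (6). In the second it follows by comparing $\tilde o$ with a pending operation of another machine.

For available operations of $k$, write $a\prec b$ if $\mathrm{ESA}_a+p_a+s_{a,b}\le\mathrm{ESA}_b$. Positive durations and the triangle inequality make this a strict partial order. Its minimal elements are exactly the eligible operations. Choose a minimal $o$ with $o=y$ or $o\prec y$.

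Then $c_o\le M+2$. If $o\ne y$, the ESA of $y$ does not increase. For any other remaining pending operation $x$ of $k$, using the ESA values before the step,

$$c_o+s_{o,x}\le\mathrm{ESA}_y+p_y+s_{y,x}\le M+1+t^*_y+p_y+s_{y,x}\le M+1+t^*_x.$$

So (6) is preserved. Each phase increases the largest completion time by at most 2, and $C_{\max}\le2m$.

*ND2.* The key of $o$ is $\sigma_o=\max(r_o-s_{\lambda,o},\,c_\lambda)$. By (F2), an appended operation completes by $\sigma_o+1$. We maintain $\mathrm{ESA}_x\le M+2+t^*_x$ for all pending $x$. Let $\lambda$ be the last operation on $k$.

- Suppose that $k$ has a pending operation and $c_\lambda<M$. Then $\sigma_{\tilde o}\le M$. Choose $\tilde o$. It completes by $M+1$, after which the pending operations of $k$ have ESA at most $M+2$.
- Suppose that $k$ has a pending operation and $c_\lambda\ge M$. All its pending operations have key $c_\lambda$, the least possible on $k$, so all are eligible. Choose the one that comes first in $t^*$. It completes by $M+3$, and the invariant is preserved by the same calculation as above.
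- Suppose that $k$ has no pending operation. Any pending $x$ gives $\sigma_{\tilde o}\le\sigma_x\le\mathrm{ESA}_x\le M+3$. Choose $\tilde o$. It completes by $M+4$ and affects no pending operation.

Each phase adds at most 4, so $C_{\max}\le4m$.

*Lower bound.* We now drop the scaling $C^*=1$ and use unit durations. Let $D=2m$. Place all operations of job 1 at $-D$, all operations of job 2 at $D$, and the dummy operations at $0$. Form $\lfloor m/4\rfloor$ blocks of four machines. Both jobs visit the blocks in the same order and then the remaining machines. Within a block, job 1 uses the order $1,2,3,4$ and job 2 uses $3,4,1,2$. Processing job 1 entirely before job 2 gives $C^*\le3D+2m=4D$.

We claim that, under each of the three SGSs, both jobs start their four operations of a block at

$$\tau,\qquad\tau+1,\qquad\tau+1+2D,\qquad\tau+2+2D,$$

with setup times $D,D,2D,2D$. Here $\tau=D$ in the first block, and $\tau$ increases by $3+2D$ from each block to the next. With these values, both keys $\mathrm{ESA}_o+p_o$ and $\sigma_o$ increase strictly along a job.

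Suppose that exactly $i<4\lfloor m/4\rfloor$ operations of each job are scheduled, as claimed. The two available operations use different machines, so exactly one is eligible. It cannot be inserted, because any operation already on its machine starts before its release. It is therefore appended at the claimed time. Its successor, if any, has a larger key than the available operation of the other job and uses a different machine. So the next step schedules the operation of the other job, again at the claimed time.

This proves the claim. Hence $C_{\max}\ge D(1+2\lfloor m/4\rfloor)\ge D(m-1)/2$, and the loss is at least $(m-1)/8$. □

Table 1 collects the results. Its first row is due to Artigues, Lopez and Ayache (2005).

*Table 1.* Worst-case loss on symmetric instances. In the ND1 rows, $m$ is fixed.

| SGS | At most $n$ jobs | At most $f$ types per machine |
|---|---|---|
| SemiActiveSGS, SerialSGS | $1$ | $1$ |
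| EGT1, EGT2, ND2 (for $n,f\ge2$) | $\Theta(m)$ | $\Theta(m)$ |
| ND1, general or planar | $\Theta\big(n\log^{(m)}n/\log^{(m-1)}n\big)$ | $\Theta(f^{m-1}\log f)$ |
| ND1, linear | $\Theta\big(n/\log^{(m-1)}n\big)$ | $\Theta(f^{m-1})$ |

## 3. Consequences for priority rule based heuristics

Theorem 1 covers every sequence of eligible choices of ND1. It therefore applies to every priority rule, to random sampling with any number of passes, and to a complete search of the ND1 tree.

It also applies to single passes of other SGSs with the MINSTART rule, which selects an eligible operation of least ESA. The link between this rule and ND1 was observed by Artigues, Lopez and Ayache.

*Corollary 1*

The lower bounds of Theorem 1 hold for the ratio $C_{\max}/C^*$ of SemiActiveSGS, SerialSGS, EGT1 and EGT2 when used with MINSTART and any tie-breaking rule.

*Proof*

The instances have unit durations. In EGT1 and EGT2, the operation $\tilde o$ therefore has the least ESA of all available operations, and it is eligible. So all four heuristics always select an available operation $x$ of least ESA.

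Suppose that the steps so far are those of a run of ND1. Inserting $x$ between consecutive operations $a,b$ would require $\max(r_x,c_a+s_{a,x})<t_b$. This contradicts Lemma 4, applied to any completion of that run. So $x$ is appended, and by induction the whole run is a run of ND1. □

The lower bounds for $m\ge2$ need jobs with different routes.

*Corollary 2*

In a symmetric instance in which all jobs visit the machines in the same order, every schedule generated by ND1 satisfies $C_{\max}\le m(4+\ln n)\,C^*$.

*Proof*

Let $T_k$ be the last completion time on the $k$-th machine of the common route, and let $T_0=0$. All operations of that machine are released by $T_{k-1}$. Apply Lemma 5 to $(T_{k-1},T_k)$, with $x$ the last operation of the machine, and sum over $k$. □

Two experimental observations of Artigues, Lopez and Ayache point in the same direction as Table 1. ND1 deteriorates as the number of setup types grows, and it gains much less from additional passes than EGT1 and EGT2. Our bounds are asymptotic worst cases, however, and do not predict the deviations on small benchmarks. In particular, ND2 performs poorly in their experiments although its loss is $O(m)$. Theorem 3 shows that a good priority vector exists, but constructs it from an optimal schedule.

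## 4. Concluding remarks

For symmetric setup times, the four non-dominant SGSs fall into two classes. Three of them always retain a schedule within a factor $O(m)$ of the optimum. The type 1 non-delay SGS can lose a factor almost linear in the number of jobs, already with two machines, unit durations and setup times measured on a line.

Three questions remain open here.

- The constants in Theorems 1 and 2 depend on $m$, so the order of the loss when $m$ grows with $n$ is not determined.
- The instances of Theorem 1 give different positions to the operations of one job. The loss may be smaller when setup times depend only on the two jobs and are the same on every machine.
- Corollary 1 does not cover the semi-active and serial heuristics that depart from MINSTART at random. Such departures break the synchronization of the machines used in Lemma 1.
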